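# Attitude Takeover of Stronger Wheel-Controlled Targets by Momentum Exhaustion: A Sharp Torque Threshold from Near Rest

Claude

*Autonomous unpublished manuscript*

**Abstract**—A captured satellite whose attitude controller is still running opposes every attempt to turn it, and takeover controllers usually cancel this reaction. This paper shows that the servicer can be much weaker than the target. The combined spacecraft is assumed to be rigid and initially near rest, and the target acts through reaction wheels with hard momentum limits. Suppose that, in the limit of slow motion, the command to a wheel of capacity $H_i$ varies by at most $\delta_i+\nu_i t$ in time $t$. Then the torque limit $M_i$ of that wheel can be replaced by $\min\{M_i,\delta_i+2\sqrt{H_i\nu_i}\}$. If the servicer can balance these reduced torques and the external disturbance with some margin, a saturated PD law attains any attitude to any accuracy, given sufficiently fast and accurate sampling. If it cannot balance them, some target defeats every controller.

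Further results are proved for exact continuous-time feedback, an isotropic torque bound $m$ and no external torque. Against time-invariant Lipschitz target laws with known bounds, every $m>0$ gives asymptotically exact takeover from near rest, with vanishing holding torque. An explicit larger $m$ does so from every initial state. For a PD target at its set point with independent wheel axes, takeover needs time $O(1/m)$, and this order is optimal. Against arbitrary wheel commands of unlimited torque, the best pointing error is determined up to factors depending on the inertia ratio and the number of wheels.

**Index Terms**—Attitude takeover control, input saturation, noncooperative space target, on-orbit servicing, reaction wheel.

## I. INTRODUCTION

On-orbit servicing missions such as refueling, repair and debris removal require a servicer to control the attitude of the spacecraft it has captured [1]. The task is hardest when the target has failed only in part. It then accepts no commands, but its attitude controller continues to work and treats the servicer as a disturbance.

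Research on the post-capture phase has concentrated on model uncertainty. Huang *et al.* in [2] have developed a reconfigurable takeover controller, and Kang *et al.* in [3] an adaptive one. Hiramatsu and Fitz-Coy in [4] have treated the docked pair as a linear-quadratic game. The starting point of the present work is the study of Liu *et al.* [5], whose target defends its attitude with a PD law unknown to the servicer. They learn the opposing torque with an online Gaussian process (GP), cancel it by feedforward without an input limit, and state a probabilistic ultimate bound on the error. More recently, Sun *et al.* in [6] have included input limits through adaptive Koopman predictive control and obtained regional input-to-state stability.

The theory of bounded control suggests that the stronger actuator wins. The saturated attitude laws of Bošković *et al.* [7] assume that the control bound exceeds the disturbance bound. For linear systems with a rogue actuator, Bouvier and Ornik in [8], building on Hájek's duality, have given exact conditions in terms of the control that remains after every rogue input has been canceled. Wang *et al.* in [9] have shown that a saturated integrator chain tolerates large disturbances with bounded integral, but their conclusion is boundedness rather than accurate regulation. Two questions are left open by these works:

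(*i*) Can a servicer take over a target that has more torque than it has?

(*ii*) How much torque is needed, and can a better learning method reduce this amount?

This paper answers both questions for wheel-controlled targets. It is standard that a persistent torque saturates a wheel [10]. This fact alone does not give takeover, because a saturated wheel is released whenever its command changes sign. The additional observation is that a slowly changing command carries the wheel across its whole momentum range before the command becomes large. A servicer that moves slowly therefore never meets the full torque of the target.

The estimate behind this observation is a one-sided version of Landau's inequality [11]. The use of slow motion is related to quasi-static deformation [12], and the feedback laws have the form of those in [7], [13]. The contributions are as follows:

1) A torque threshold for takeover from near rest, sharp except on its boundary, for targets whose commands vary slowly when the spacecraft moves slowly (Theorem 1). Above it, a sampled PD law that uses only bounds on the unknowns succeeds. Below it, even complete knowledge of the target is insufficient.

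2) Asymptotically exact takeover with vanishing holding torque for time-invariant Lipschitz target laws with known bounds (Theorem 2). Any positive torque suffices from near rest, and an explicit torque suffices from every state.

3) The optimal order of the pointing error against arbitrary wheel commands of unlimited torque (Theorem 3). This is an attitude counterpart of Isaacs's isotropic rocket game [14].

4) A stop-and-go algorithm whose takeover time has the optimal order in the servicer's torque (Theorem 4). It applies to the laws in 2) when the wheel axes are independent, the target starts at its set point, and the commands change sign finitely often along the slew.

Contributions 2)–4) assume exact continuous-time feedback, an isotropic torque bound and no external torque.

Section II formulates the problem, and Section III bounds the torque of a momentum-limited wheel. Section IV gives the controllers and the theorems. Section V evaluates the bounds for the target of [5], and Section VI concludes.

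*Notation*: $\|\cdot\|$ is the Euclidean norm, and $\mathcal B_r\subset\mathbb R^3$ is the closed ball of radius $r$ about zero. For sets, $\mathcal X\pm\mathcal Y=\{x\pm y:x\in\mathcal X,\,y\in\mathcal Y\}$. The Euclidean projection onto $\mathcal U$ is $P_{\mathcal U}$, the quaternion product is $\otimes$, and $a^\times b=a\times b$. Differential equations and bounds on derivatives hold almost everywhere. Every $\limsup$ is taken as $t\to\infty$.

## II. PROBLEM FORMULATION

### A. Combined Spacecraft Model

Let $Q$ be the unit attitude quaternion of the rigid combined spacecraft and $\omega$ its body rate, so that $\dot Q=\frac12Q\otimes(0,\omega)$. For a constant desired attitude $Q_{\rm d}$, the error $Q_{\rm e}=Q_{\rm d}^*\otimes Q=(q_{\rm e0},q_{\rm e})$ satisfies

$$\dot q_{\rm e}=\tfrac12(q_{\rm e0}I_3+q_{\rm e}^\times)\omega,\qquad \dot q_{\rm e0}=-\tfrac12q_{\rm e}^\top\omega. \tag{1}$$

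The target has $N$ wheels, whose unit axes are the columns of $A\in\mathbb R^{3\times N}$. Wheel $i$ stores momentum $h_i\in[-H_i,H_i]$, where $H_i>0$. Put $H=\sum_iH_i$, so that $\|Ah\|\le H$. With inertia $J$ and total momentum $L=J\omega+Ah$, the dynamics are [10]

$$J\dot\omega=-\omega^\times L-A\dot h+u+\tau_{\rm d}. \tag{2}$$

Here $u$ is the servicer's torque. The term $\tau_{\rm d}$ collects all other external torques, including those of any magnetorquers or thrusters on the target.

The target sends a locally bounded, measurable torque command $g_i(t)$ to wheel $i$. The wheel is *pinned* when $|h_i|=H_i$ and $h_ig_i\ge0$, and

$$\dot h_i=\begin{cases}0,&\text{if wheel } i \text{ is pinned},\\ g_i,&\text{otherwise}.\end{cases} \tag{3}$$

The closed loop is assumed to have absolutely continuous solutions that can be continued while they remain bounded. All statements apply to every such solution.

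**Condition 1.** The inertia is symmetric, with $0<\lambda_1I_3\preceq J\preceq\lambda_2I_3$. The torques satisfy $u\in\mathcal U$ and $\tau_{\rm d}\in\mathcal D$, where both sets are compact, convex and contain zero. The commands satisfy $|g_i|\le M_i$, where $M_i=\infty$ is allowed.

Write $\kappa=\lambda_2/\lambda_1$ and $\bar m=\max_{u\in\mathcal U}\|u\|$. A signal $g$ is called *$(\nu,\delta)$-slow* on an interval if, for all $t,t'$ in it,

$$|g(t)-g(t')|\le\nu|t-t'|+\delta. \tag{4}$$

**Condition 2.** There are nondecreasing functions $\nu_i(\varepsilon)>0$ and $\delta_i(\varepsilon)\ge0$, and a function $T_0(\varepsilon)\ge0$, all defined for $\varepsilon>0$, with the following property. Whenever $\|\omega\|\le\varepsilon$ on $[t_0,t_1]$, each $g_i$ is $(\nu_i(\varepsilon),\delta_i(\varepsilon))$-slow on $[t_0+T_0(\varepsilon),t_1]$.

The limits as $\varepsilon\to0$ are denoted by $\nu_i(0)$ and $\delta_i(0)$. The first measures the drift of the commands, caused for example by a moving set point. The second measures jumps and noise. Condition 2 does not limit the size of the commands, and the target's law need not be stabilizing or dissipative.

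Define

$$T(\varepsilon)=T_0(\varepsilon)+\max_i2\sqrt{H_i/\nu_i(\varepsilon)}.$$

**Assumption 1** (quiet start at level $\varepsilon$)**.** Before takeover begins at $t=0$, $\|\omega\|\le\varepsilon$ on $[-T(\varepsilon),0]$. Moreover, $\|\omega(0)\|\le\varepsilon/(4\sqrt\kappa)$.

This describes a target that is holding its attitude after capture. The servicer can check it with its own gyro.

### B. Control Objectives

Fix $A$, the capacities $H_i$, and the data in Conditions 1 and 2. They define a class of targets, within which the inertia, the wheel states, the control law and the disturbance are unknown.

Takeover is called *achievable* if there is a level $\varepsilon>0$ with the following property. For every $\eta>0$, one controller with values in $\mathcal U$ ensures

$$\limsup(\|q_{\rm e}\|+\|\omega\|)\le\eta$$

for all targets in the class, all $Q_{\rm d}$ and all starts satisfying Assumption 1. The main objective is to decide for which sets $\mathcal U$ takeover is achievable.

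## III. MOMENTUM EXHAUSTION

### A. Torque of a Momentum-Limited Wheel

**Lemma 1.** If $g_i$ is $(\nu,\delta)$-slow on $[t-\tau,t]$, then

$$|\dot h_i(t)|\le\delta+\frac{2H_i}{\tau}+\frac{\nu\tau}{2}. \tag{5}$$

*Proof.* By symmetry, it suffices to treat $\dot h_i(t)=g_i(t)=\delta+x$ with $x>0$. The wheel is not pinned, so $h_i(t)<H_i$. By (4), $g_i(t-r)\ge x-\nu r$ for $0\le r\le\tau$.

Let $\tau'=\min\{\tau,x/\nu\}$, with $x/0=\infty$. On $(t-\tau',t]$ the command is positive, so $h_i$ is nondecreasing and stays below $H_i$. Hence $\dot h_i=g_i$ there, and

$$2H_i\ge\int_0^{\tau'}(x-\nu r)\,dr\ge\int_0^{\tau}(x-\nu r)\,dr=x\tau-\frac{\nu\tau^2}{2}.$$

Solving for $x$ gives (5). ∎

The best window is $\tau=2\sqrt{H_i/\nu}$. Accordingly, for $\varepsilon\ge0$, define

$$r_i(\varepsilon)=\min\Big\{M_i,\ \delta_i(\varepsilon)+2\sqrt{H_i\nu_i(\varepsilon)}\Big\},\qquad \mathcal Z(\varepsilon)=\{Az:|z_i|\le r_i(\varepsilon)\ \text{for all } i\}. \tag{6}$$

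For $\varepsilon>0$, Lemma 1 and Condition 2 give

$$\|\omega\|\le\varepsilon\ \text{on }[t-T(\varepsilon),t]\quad\Longrightarrow\quad A\dot h(t)\in\mathcal Z(\varepsilon). \tag{7}$$

### B. Admissible Target Laws

**Proposition 1.**

a) Let $g_i=G_i(t,Q,\omega)$, where $\Lambda_q>0$ and

$$|G_i(t,Q,\omega)-G_i(t',Q',\omega')|\le\bar\nu_i|t-t'|+\Lambda_q\|Q-Q'\|+\Lambda_\omega\|\omega-\omega'\|. \tag{8}$$

Then Condition 2 holds with $\nu_i(\varepsilon)=\bar\nu_i+\Lambda_q\varepsilon/2$, $\delta_i(\varepsilon)=2\Lambda_\omega\varepsilon$ and $T_0=0$.

b) Let the commands be produced from $Q$ and a saturated copy of $\omega$ by a finite feedforward network. Its blocks may be continuous static maps, causal convolutions with integrable kernels, delays, periodic sample-and-hold elements, and clamped integrators of the form (3). Then Condition 2 holds with $\nu_i(0)=\delta_i(0)=0$.

*Proof.* Part a) follows from $\|\dot Q\|\le\varepsilon/2$ and $\|\omega(t)-\omega(t')\|\le2\varepsilon$.

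For b), note that every signal in the network has a fixed bound. Suppose that $\|\omega\|\le\varepsilon$ on $[t_0,t_1]$. The claim is that, after a settling time depending on $\varepsilon$, each signal oscillates by at most some $\varphi(\varepsilon)$ on subintervals of length at most one, where $\varphi(\varepsilon)\to0$ as $\varepsilon\to0$. Such a signal is $(\varphi,\varphi)$-slow, and $\varphi$ can be taken positive and nondecreasing.

The inputs have this property. Static maps preserve it by uniform continuity. Delays and holds preserve it with a longer settling time and a constant factor. For a convolution, split the kernel at lag $1/\varepsilon$. The recent part multiplies $\varphi$ by at most the $L^1$ norm of the kernel, and the contribution of the tail tends to zero. Finally, Lemma 1 bounds the output rate of a clamped integrator by $O(\varphi+\sqrt\varphi)$ after a further settling time. Induction over the blocks proves the claim. ∎

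Part b) covers filtered, delayed and digitally sampled PID laws with clamped integrators. For all of them $\mathcal Z(0)=\{0\}$, whatever their gains and torque limits. Below, a *time-invariant Lipschitz law* means (8) with $\bar\nu_i=0$.

## IV. EXHAUSTION-BASED TAKEOVER CONTROL

### A. Controller Design

For $k,v>0$ and $0<\vartheta\le1$, consider

$$u=P_{\mathcal U}(-k\hat s),\qquad s=\omega+f(q_{\rm e}),\qquad f(q)=\frac{v\,q}{\max\{\|q\|,\vartheta\}}. \tag{9}$$

The map $f$ is bounded by $v$ and has Lipschitz constant $v/\vartheta$. For $\vartheta=1$, (9) is a saturated quaternion PD law.

The signal $\hat s$ is obtained by measuring $s$ at the times $0,T_{\rm s},2T_{\rm s},\dots$ with error at most $e_{\rm m}$, and holding each value. *Ideal feedback* means $\hat s=s$, and is included as the case $T_{\rm s}=e_{\rm m}=0$.

The analysis uses four further lemmas.

**Lemma 2.**

a) If $Q$ and $Q'$ have body rates $\omega$ and $\omega'$, then $\big|\frac{d}{dt}\|Q-Q'\|\big|\le\frac12\|\omega-\omega'\|$.

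b) If $\|q_{\rm e}\|\le c<1$ on an interval, any two values of $Q$ on it differ by at most $3c$.

c) If $\limsup\|s\|\le\sigma<v$, then $\limsup\|q_{\rm e}\|\le\vartheta\sigma/v$.

*Proof.* The derivative of $Q-Q'$ is $\frac12(Q-Q')\otimes(0,\omega)+\frac12Q'\otimes(0,\omega-\omega')$. Its first term is orthogonal to $Q-Q'$, which proves a).

In b), $q_{\rm e0}$ keeps its sign. Since $2(1-|q_{\rm e0}|)\le2c^2$, the error $Q_{\rm e}$ stays within $\sqrt2c$ of one of the points $(\pm1,0)$.

For c), (1) gives

$$2\dot q_{\rm e0}\ge\|q_{\rm e}\|\big(v\min\{\|q_{\rm e}\|/\vartheta,1\}-\|s\|\big). \tag{10}$$

Fix $\sigma'\in(\sigma,v)$. The set $\|q_{\rm e}\|\ge\vartheta\sigma'/v$ corresponds to an interval of values of $q_{\rm e0}$. For large $t$, (10) bounds $\dot q_{\rm e0}$ below by a positive constant on this interval. It is therefore traversed at most once more, and in finite time. Let $\sigma'\downarrow\sigma$. ∎

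**Lemma 3.** Let $s$ be any absolutely continuous signal with $J\dot s=u-y$ on an interval starting at $t_0$. Suppose that $u=P_{\mathcal U}(-k\hat s)$, $\|\hat s-s\|\le e$ and $y(t)+\mathcal B_\mu\subset\mathcal U$, where $\mu>0$. Define

$$\sigma=\frac{\sqrt\kappa}{\mu}\Big(\frac{\bar m^2}{4k}+2\bar me\Big). \tag{11}$$

Then $\|s(t)\|\le\max\{\sqrt\kappa\|s(t_0)\|,\sigma\}$. If the interval is unbounded, then also $\limsup\|s\|\le\sigma$.

*Proof.* For $s\ne0$, put $u'=y-\mu s/\|s\|\in\mathcal U$. The projection inequality gives

$$k\hat s^\top(u-u')\le u^\top(u'-u)\le\bar m^2/4.$$

Hence $V=\frac12s^\top Js$ satisfies

$$\dot V=s^\top(u-u')-\mu\|s\|\le-\mu\big(\|s\|-\sigma/\sqrt\kappa\big).$$

The right side is negative when $V>\lambda_1\sigma^2/2$, and uniformly so above any higher level. Both claims follow from $\lambda_1\|s\|^2\le2V\le\lambda_2\|s\|^2$. ∎

**Lemma 4.** Suppose that $\|u+\tau_{\rm d}-A\dot h\|\le\Gamma$ on a closed interval $\mathcal I$ of length $2\beta$, and that $\|\omega(t_0)\|\ge w>0$ for some $t_0\in\mathcal I$. Then

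$$\max_{\mathcal I}\|q_{\rm e}\|\ge\frac1{12}\min\Big\{\beta w,\ \frac{\lambda_1w^2}{4(\Gamma+2wH+4\lambda_2w^2)}\Big\}. \tag{12}$$

*Proof.* The bound increases with $w$, so take $w=\|\omega(t_0)\|$. While $\|\omega\|\le2w$, (2) gives

$$\|\dot\omega\|\le C:=(\Gamma+2wH+4\lambda_2w^2)/\lambda_1.$$

Let $t_*=\min\{\beta,w/(4C)\}$. On a subinterval of $\mathcal I$ of length $t_*$ with endpoint $t_0$, it follows that $\|\omega-\omega(t_0)\|\le w/4$.

Since $wt_*\le1$, rotation at the constant rate $\omega(t_0)$ would move $Q$ by $2\sin(wt_*/4)\ge3wt_*/8$. By Lemma 2a), the true displacement is at least $wt_*/4$. Lemma 2b) now gives (12). ∎

**Lemma 5.** Let $\mathcal U=\mathcal B_m$ and $\mathcal D=\{0\}$, and apply (9) with ideal feedback. For all commands and all initial states, the solution is bounded and

$$\limsup\|L\|\le\lambda_2\Big(\frac H{\lambda_1}+v\Big),\qquad\limsup\|\omega\|\le(\kappa+1)\frac H{\lambda_1}+\kappa v. \tag{13}$$

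*Proof.* By (2), $\dot L=-\omega^\times L+u$. Here $u=-cs$ with $c=\min\{k,m/\|s\|\}$, and $s=J^{-1}L-J^{-1}Ah+f(q_{\rm e})$. Therefore

$$\tfrac12\tfrac d{dt}\|L\|^2=-cL^\top s\le-c\|L\|\big(\|L\|/\lambda_2-H/\lambda_1-v\big).$$

Thus $L$ and $s$ are bounded, and $c$ is bounded away from zero. This proves the first bound. The second follows from $\|\omega\|\le(\|L\|+H)/\lambda_1$. ∎

### B. Stability Analysis and Converse Results

**Theorem 1.** Consider the class of targets defined by Conditions 1 and 2.

a) If $\mathcal Z(0)-\mathcal D\subset\operatorname{int}\mathcal U$, takeover is achievable. More precisely, there are $\varepsilon,\mu>0$ such that

$$\mathcal Z(\varepsilon)-\mathcal D+\mathcal B_{b(\varepsilon)+\mu}\subset\mathcal U,\qquad b(\varepsilon)=\varepsilon H+2\lambda_2\varepsilon^2. \tag{14}$$

For any such pair, apply (9) with $\vartheta=1$ and $v\le\varepsilon/(4\sqrt\kappa)$. Let $\sigma$ be given by (11) with $e=e_{\rm m}+2\bar mT_{\rm s}/\lambda_1$, and suppose that $\sigma<v$. Then, under Assumption 1, $\|\omega\|\le\varepsilon$ for all $t\ge0$, and

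$$\limsup\|q_{\rm e}\|\le\sigma/v,\qquad\limsup\|\omega\|\le2\sigma.$$

b) If $\mathcal Z(0)-\mathcal D\not\subset\mathcal U$, takeover is not achievable. There are a target in the class, with the spacecraft at rest for $t\le0$, and a constant $c>0$ such that $\limsup\|q_{\rm e}\|\ge c$ for every $Q_{\rm d}$ and every measurable $u(t)\in\mathcal U$.

*Proof of a).* As $\varepsilon\to0$, $r_i(\varepsilon)\to r_i(0)$ and $b(\varepsilon)\to0$. Compactness therefore gives (14). By (1) and (2),

$$J\dot s=u-y,\qquad y=A\dot h-\tau_{\rm d}+\omega^\times L-vJ\dot q_{\rm e}. \tag{15}$$

If $\|\omega\|\le\varepsilon$ and $v\le\varepsilon$, then

$$\|\omega^\times L-vJ\dot q_{\rm e}\|\le(H+2\lambda_2\varepsilon)\|\omega\|\le b(\varepsilon). \tag{16}$$

Let $t^*>0$ be the supremum of the times up to which $\|\omega\|\le\varepsilon$. On $[0,t^*)$, Assumption 1 and (7) give $A\dot h\in\mathcal Z(\varepsilon)$. By (14) and (16), $y+\mathcal B_\mu\subset\mathcal U$. In particular, $\|\dot s\|\le2\bar m/\lambda_1$, so $\|\hat s-s\|\le e$.

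Since $\|s(0)\|\le\varepsilon/(2\sqrt\kappa)$, Lemma 3 gives $\|s\|\le\varepsilon/2$ on $[0,t^*)$. Hence $\|\omega\|\le3\varepsilon/4$ there, and continuity forces $t^*=\infty$.

Lemmas 3 and 2c) now give the ultimate bounds. They tend to zero as $k\to\infty$ and $T_{\rm s},e_{\rm m}\to0$, with $\varepsilon$ and $v$ fixed.

*Proof of b).* Choose $y^*=Az-\tau^*\notin\mathcal U$ with $\tau^*\in\mathcal D$ and $|z_i|\le r_i(0)$. Since $\mathcal U$ is closed, $z$ can be shrunk so that, for each $i$, either $z_i=0$ or $|z_i|<r_i(0)$. Set $\tau_{\rm d}=0$ for $t\le0$ and $\tau_{\rm d}=\tau^*$ afterwards. The commands will be periodic for $t\ge0$, with $\dot h=z$ during one pulse in each period.

If $z_i=0$, take $g_i=0$. Suppose that $z_i>0$; the negative case is symmetric. Choose numbers such that

$$z_i+\ell=j+p,\qquad0<\ell\le z_i,\qquad0\le j\le\delta_i(0),$$

where either $p=0$ or $0<p<2\sqrt{H_i\nu_i(0)}$. For $t\le0$, let $g_i=-\ell$ and $h_i=-H_i$, so that the wheel is pinned. Each cycle starts from this state and has three stages:

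1) Raise $g_i$ by $p$ at slope $\nu_i(0)$, omitting the ramp if $p=0$. Then raise it by a jump of size $j$.

2) Hold $g_i=z_i$ for a pulse of length $2\beta$.

3) Undo the jump and the ramp. Hold $g_i=-\ell$ for at least $2H_i/\ell$, which restores $h_i=-H_i$.

The ramp in stage 1 raises $h_i$ by at most $p^2/(2\nu_i(0))<2H_i$. For small $\beta$, the wheel is therefore unpinned throughout the pulse. By lengthening the waiting times, all wheels can be given the same period and the same pulses.

Each command is the sum of a $\nu_i(0)$-Lipschitz signal and a signal with values in $\{0,j\}$. It is also bounded by $M_i$. Thus the target belongs to the class.

By separation, there are a unit vector $\xi$ and $d>0$ such that $\xi^\top(u-y^*)\ge d$ for all $u\in\mathcal U$. Choose $w>0$ with

$$w(\lambda_2w+H)\le d/2,\qquad2\lambda_2w<\beta d.$$

If $\|\omega\|<w$ throughout a pulse, (2) shows that $\xi^\top J\omega$ grows by at least $\beta d$ during it. This is impossible, since $|\xi^\top J\omega|<\lambda_2w$. Hence $\|\omega\|$ reaches $w$ in every pulse. Lemma 4, with $\Gamma=\bar m+\|y^*\|$, gives the same positive lower bound on the error in every period. ∎

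**Remark 1.** Take three identical wheels along the body axes, with $\delta_i(0)=0$, $\mathcal U=[-m,m]^3$ and $\mathcal D=[-d,d]^3$. The critical torque is then

$$m^*=d+\min\Big\{M_1,\ 2\sqrt{H_1\nu_1(0)}\Big\}.$$

For the laws of Proposition 1b), $m^*=d$, so only the external torque has to be overcome. At the other extreme, $\delta_i(0)=2M_i$ admits all bounded commands and recovers the usual requirement of canceling the full torque. Part b) allows the servicer to know the target's entire future, so no identification or learning method can lower the threshold.

**Remark 2.** The quiet start cannot be dropped from Theorem 1a). With $M_i=\infty$, build the pulse train of part b) using jumps large enough to defeat $\mathcal U$. Let the target run a new cycle only if $\|\omega\|$ reached $w$ during the previous one. This law satisfies Condition 2 with $\nu_i(0)=\delta_i(0)=0$, but once triggered it never stops.

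For time-invariant Lipschitz laws, exact convergence is obtained with a finite gain. Define

$$F(\varepsilon)=\sqrt{2NH\Lambda_q\varepsilon}+2N\Lambda_\omega\varepsilon+\varepsilon H+2\lambda_2\varepsilon^2. \tag{17}$$

**Theorem 2.** Let Condition 1 hold with $\mathcal U=\mathcal B_m$ and $\mathcal D=\{0\}$, and let the target use a time-invariant Lipschitz law. Apply (9) with $\vartheta=1$ and ideal feedback. Suppose that $F(\varepsilon)<m$ and that one of the following holds:

(*i*) Assumption 1 holds at level $\varepsilon$, and $v\le\varepsilon/(4\sqrt\kappa)$.

(*ii*) The initial state is arbitrary, and $\varepsilon>(\kappa+1)H/\lambda_1+\kappa v$.

Then there is $k_0$, depending only on $m,\varepsilon,v,N,H,\lambda_1,\lambda_2,\Lambda_q,\Lambda_\omega$, such that every $k>k_0$ gives

$$q_{\rm e}\to0,\qquad\omega\to0,\qquad u\to0.$$

In particular, every $m>0$ suffices from a quiet start at a sufficiently small level. Every $m>F((\kappa+1)H/\lambda_1)$ suffices from all initial states.

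*Proof.* By Proposition 1a) and $\sum_i\sqrt{H_i}\le\sqrt{NH}$, inclusion (14) holds with $\mu=m-F(\varepsilon)$. Take $k$ large enough that $\sigma=\sqrt\kappa m^2/(4k\mu)<v$.

Eventually $\|\omega\|\le\varepsilon$, by Theorem 1a) in case (*i*) and by Lemma 5 in case (*ii*). By (7) and (16), eventually $\|y\|\le F(\varepsilon)$ in (15). Lemma 3 then gives $\bar s:=\limsup\|s\|\le\sigma<v$. By Lemma 2c),

$$\limsup\|q_{\rm e}\|\le\bar s/v<1,\qquad\limsup\|\omega\|\le2\bar s. \tag{18}$$

It remains to show that $\bar s=0$. By Lemma 2b) and (8), each command is eventually $(0,\delta)$-slow for every $\delta>(3\Lambda_q/v+4\Lambda_\omega)\bar s$. Letting the window in Lemma 1 tend to infinity yields

$$\limsup|\dot h_i|\le(3\Lambda_q/v+4\Lambda_\omega)\bar s.$$

Together with (16), this gives

$$\bar y:=\limsup\|y\|\le C\bar s,\qquad C=N(3\Lambda_q/v+4\Lambda_\omega)+2(H+2\lambda_2\varepsilon).$$

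On the other hand, $V=\frac12s^\top Js$ satisfies

$$\dot V\le-\|s\|\big(\min\{k\|s\|,m\}-\|y\|\big).$$

Since $\bar y<m$, it follows that $\bar s\le\sqrt\kappa\,\bar y/k\le\sqrt\kappa\,C\bar s/k$. If also $k>\sqrt\kappa\,C$, then $\bar s=0$. The claims follow from (18) and (9). ∎

**Remark 3.** The target's commands need not vanish at $Q_{\rm d}$. Every wheel with a nonzero limiting command ends up pinned, so the attitude is held without a steady counter-torque, integral action or learning.

The next theorem removes both Condition 2 and Assumption 1.

**Theorem 3.** Let Condition 1 hold with $\mathcal U=\mathcal B_m$, $\mathcal D=\{0\}$ and $M_i=\infty$. Allow arbitrary wheel commands.

a) Suppose that $\vartheta=200\kappa^3H^2/(\lambda_1m)\le1$. Apply (9) with ideal feedback, $v=5\sqrt\kappa H/\lambda_1$ and $k\ge m\lambda_1/(2H)$. Then $\limsup\|q_{\rm e}\|\le\vartheta$ from every initial state.

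b) For every $m>0$, there is a target with periodic commands for which every control in $\mathcal B_m$ gives

$$\limsup\|q_{\rm e}\|\ge c\min\Big\{\frac{H^2}{\lambda_1m},1\Big\},$$

where $c>0$ depends only on $\kappa$ and $N$.

*Proof of a).* Put $w=H/\lambda_1$. Lemma 5 gives $\limsup\|L\|\le6\kappa^{3/2}H$ and $\limsup\|\omega\|\le7\kappa^{3/2}w$.

Define $p=J^{-1}L+f(q_{\rm e})$, so that $\|p-s\|\le w$. Its derivative does not contain the wheel torque:

$$J\dot p=u+\zeta,\qquad\zeta=-\omega^\times L+J\tfrac d{dt}f(q_{\rm e}).$$

The Lipschitz bound on $f$ gives

$$\limsup\|\zeta\|\le\Big(42+\frac{17.5}{\vartheta}\Big)\frac{\kappa^3H^2}{\lambda_1}<0.3\,m.$$

If $\|p\|\ge3w$, then $\|s\|\ge2w$ and $u=-ms/\|s\|$. In that case

$$p^\top u\le-m(\|s\|-w)\le-m(\|p\|-2w)\le-m\|p\|/3.$$

Thus, for large $t$, $\frac12p^\top Jp$ decreases at rate at least $m\|p\|/30$ whenever $\|p\|\ge3w$. Hence $\limsup\|p\|\le3\sqrt\kappa w$ and $\limsup\|s\|\le4\sqrt\kappa w<v$. Lemma 2c) proves a).

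*Proof of b).* Number the wheels so that $H_1\ge H/N$, and leave all but the first idle. Starting at a limit, wheel 1 alternately rests for a time $2\beta$ and moves to the opposite limit in a time $t_{\rm f}\le1$. Put $w=H_1/(2\lambda_2)$.

Suppose that $\|\omega\|<w$ at both ends of a reversal. Then $L$ changes by at least $2H_1-2\lambda_2w=H_1$. However, $\frac d{dt}\|L\|\le m$, so $L$, $\omega$ and $\dot L=-\omega^\times L+u$ are bounded during the reversal, independently of $t_{\rm f}$ and of the control. For small $t_{\rm f}$ this is a contradiction.

Hence every reversal adjoins a rest interval on which $\|\omega\|$ reaches $w$. Apply Lemma 4 with $\Gamma=m$ and large $\beta$. Since $H\le2N\lambda_2w$,

$$\limsup\|q_{\rm e}\|\ge\frac{\lambda_1w^2}{48\big(m+4(N+1)\lambda_2w^2\big)}.$$

The claim follows from $w\ge H/(2N\lambda_2)$. ∎

### C. Takeover Time

For small $m$, the condition $F(\varepsilon)<m$ limits the slew rate in Theorem 2 to order $m^2$. A faster strategy waits only where the target is still exchanging momentum. The servicer detects this from its own control effort.

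Assume that $\|Az\|\ge\alpha\|z\|$ for all $z$, with a known $\alpha>0$; thus $N\le3$. Choose the sign of $Q_{\rm d}$, a unit axis $n$ and an angle $\theta_{\rm d}\in(0,\pi]$ so that the path

$$Q_{\rm r}(\theta)=Q(0)\otimes\big(\cos(\theta/2),\,n\sin(\theta/2)\big)$$

reaches $Q_{\rm d}$ at $\theta_{\rm d}$. Time is measured in units of one slot of the algorithm. Define

$$\rho=\frac m{20},\qquad C_0=\Lambda_q+2\Lambda_\omega+8\lambda_2+2H,\qquad K=\Big\lceil\theta_{\rm d}\max\Big\{1,\frac{C_0}\rho\Big\}\Big\rceil,\qquad\Delta=\frac{\theta_{\rm d}}K.$$

---

**Algorithm 1: Stop-and-go takeover**

**Initialization:** Choose $\varepsilon$ with $F(\varepsilon)<m$, and set $\theta=0$. Until step 4, apply $u=P_{\mathcal U}\big(-k(\omega-\dot\theta n)\big)$.

1. **Move.** For one slot, set $\ddot\theta=4\Delta$ in the first half and $\ddot\theta=-4\Delta$ in the second. This advances $\theta$ by $\Delta$.
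2. **Test.** For one slot, keep $\dot\theta=0$. If $\|\int u\,dt\|>\alpha\rho$ over this slot, the test fails and is repeated.
3. If $\theta<\theta_{\rm d}$, return to step 1. Otherwise keep $\dot\theta=0$ for a further time $T(\varepsilon)$.
4. Switch to (9) with $\vartheta=1$ and $v=\varepsilon/(4\sqrt\kappa)$.

---

**Theorem 4.** Let Condition 1 hold with $\mathcal U=\mathcal B_m$ and $\mathcal D=\{0\}$. Assume ideal feedback, a time-invariant Lipschitz law $G$, and $\|Az\|\ge\alpha\|z\|$. Suppose that $\omega(0)=0$ and $G(Q(0),0)=0$. Suppose also that $\gamma_i(\theta)=G_i(Q_{\rm r}(\theta),0)$ changes sign at most $S_i$ times on $[0,\theta_{\rm d}]$.

a) For every $\eta>0$ and all sufficiently large $k$, Algorithm 1 gives $(q_{\rm e},\omega,u)\to0$. Moreover, $\|q_{\rm e}\|+\|\omega\|\le\eta$ for all $t\ge T_m$, where

$$T_m=9+\frac{40}m\Big(C_0\theta_{\rm d}+\frac{3\sum_iH_i(S_i+1)+6\Lambda_\omega\theta_{\rm d}}\alpha\Big). \tag{19}$$

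b) Suppose in addition that $h(0)=0$ and $G_1(\pm Q_{\rm d},0)\ne0$. There are $\eta_1,T_1>0$, independent of $m$, such that any control in $\mathcal B_m$ that keeps $\|q_{\rm e}\|+\|\omega\|\le\eta_1$ for all $t\ge t_{\rm a}$ has

$$t_{\rm a}\ge\frac{\alpha H_1}{2m}-T_1.$$

*Proof of a).* Put $\tilde s=\omega-\dot\theta n$, $\sigma=\sqrt\kappa m/(2k)$ and $\bar T=T_m+1+T(\varepsilon)$. Work on the largest initial interval within $[0,\bar T]$, and before step 4, on which $\|\tilde s\|\le2\sigma$. Below, $o(1)$ denotes a quantity that tends to zero uniformly on this interval as $k\to\infty$.

By Lemma 2a), $\|Q-Q_{\rm r}(\theta)\|\le\sigma\bar T$. Hence

$$g_i=G_i(Q_{\rm r}(\theta),\dot\theta n)+o(1). \tag{20}$$

*Wheel states at the start of a move.* At the start of each move, every wheel is pinned or has $|g_i|\le2\rho$. This holds at $t=0$, and each later move follows a passed test. Let $h^-$ and $h^+$ be the wheel momenta at the ends of a test. Integrating (2) gives

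$$\int u\,dt=A(h^+-h^-)+o(1). \tag{21}$$

A passed test therefore has $\|h^+-h^-\|\le\rho+o(1)$.

Suppose that wheel $i$ ends such a test unpinned, with $|g_i|>2\rho$. By (20), its command had constant sign and magnitude at least $2\rho-o(1)$ throughout the test. It was therefore never pinned during the test, and $|h_i^+-h_i^-|\ge2\rho-o(1)$. For large $k$ this is a contradiction.

*Torque bound.* From the start of a move until the next move, or until step 4, each command differs from its starting value by at most

$$\Lambda_q\Delta/2+2\Lambda_\omega\Delta+o(1)<\rho.$$

A wheel that started with $|g_i|>2\rho$ thus stays pinned, and all others satisfy $|\dot h_i|\le3\rho$.

Now $J\dot{\tilde s}=u-y$ with $y=A\dot h+\omega^\times L+\ddot\theta Jn$. Since $\Delta\le1$ and $C_0\Delta\le\rho$,

$$\|y\|\le9\rho+(8\lambda_2+2H)\Delta+o(1)\le10\rho=m/2.$$

Lemma 3, with $\mu=m/2$ and $\tilde s(0)=0$, gives $\|\tilde s\|\le\sigma$. By continuity, the interval extends to $\bar T$ or to step 4, whichever comes first.

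*Number of slots.* Choose $\chi_i(t)\in\{-1,1\}$, with at most $S_i$ switches, such that $\chi_i(t)\gamma_i(\theta(t))\ge0$. Since $\dot h_i\in\{0,g_i\}$, (20) gives $\chi_i\dot h_i\ge-\Lambda_\omega\dot\theta-o(1)$. Therefore

$$\int|\dot h_i|\,dt\le\int\chi_i\dot h_i\,dt+2\Lambda_\omega\theta_{\rm d}+o(1)\le3H_i(S_i+1)+2\Lambda_\omega\theta_{\rm d}.$$

By (21), each failed test contributes at least $\alpha\rho/2$ to $\sum_i\int|\dot h_i|\,dt$. The moves and the passed tests occupy at most $2K\le9+40C_0\theta_{\rm d}/m$ slots. Hence at most $T_m$ slots are completed. The last test is thus passed by time $T_m$, and step 4 is reached before $\bar T$.

*Final phase.* During the wait in step 3, $\omega$ and $Q-Q_{\rm d}$ are $O(1/k)$. Assumption 1 therefore holds at the switch, and Theorem 2 gives convergence. After the switch, Lemma 3 keeps $s=O(1/k)$. Since $q_{\rm e0}>0$, (10) keeps $q_{\rm e}=O(1/k)$. This proves a).

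*Proof of b).* Choose $\eta_1\le\alpha H_1/(2\lambda_2)$ so small that $|G_1|\ge g_0>0$ whenever $\|q_{\rm e}\|+\|\omega\|\le\eta_1$. After $t_{\rm a}$, the continuous command $g_1$ keeps its sign. Wheel 1 is then pinned by time $t_{\rm a}+T_1$, where $T_1=2H_1/g_0$. At that time,

$$\|L\|\ge\alpha H_1-\lambda_2\eta_1\ge\alpha H_1/2.$$

Since $L(0)=0$ and $\frac d{dt}\|L\|\le m$, the claim follows. ∎

**Remark 4.** For a quaternion PD law with set point $Q(0)$, $\gamma_i(\theta)$ is a constant multiple of $\sin(\theta/2)$, so $S_i=0$. The impulse spent up to time $T_m$ is at most $mT_m$, which stays bounded as $m\to0$.

## V. NUMERICAL EXAMPLE

The following numbers are evaluations of the proved bounds, not simulation results.

The target in [5] has inertia $J_{\rm t}=\mathrm{diag}(36.8,37.5,36.8)$ kg·m² and PD gains $0.02J_{\rm t}$ and $0.05J_{\rm t}$. Its actuators are not specified there. Assume three wheels along the body axes with $H_i=0.4$ N·m·s, so that $\Lambda_q=0.75$ and $\Lambda_\omega=1.875$ in SI units. Take $\lambda_1=450$ and $\lambda_2=600$ kg·m², the extreme nominal moments in [5], and assume ideal feedback and no external torque.

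At an offset of $90^\circ$, the target commands at least $0.52$ N·m. Without a momentum limit, the servicer would have to supply this torque indefinitely. With the limit, (17) becomes

$$F(\varepsilon)=\sqrt{5.4\,\varepsilon}+12.45\,\varepsilon+1200\,\varepsilon^2.$$

Since $F(10^{-4})<0.025$, Theorem 2 guarantees takeover from a quiet start with $m=0.03$ N·m. Since $F(6.3\times10^{-3})<0.32$, a torque of $0.32$ N·m suffices from every initial state. Both cases admit $v=2\times10^{-5}$ rad/s, and in both the holding torque tends to zero.

If the target's set point turns by $1^\circ$ per day, then $\bar\nu_i\le7.6\times10^{-8}$ N·m/s. The threshold of Remark 1 is about $3.5\times10^{-4}$ N·m per axis.

The saving in torque costs time and precision. The nominal time constant $2/v$ is $10^5$ s here. By (11), the required gain, sampling rate and sensor accuracy also increase as the torque margin shrinks.

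## VI. CONCLUSION

For a rigid combined spacecraft that starts near rest, the torque needed to take over a wheel-controlled target is set by the reduced wheel limits (6) and the external disturbance. The threshold is sharp except on its boundary, and it is attained without learning a model. Under ideal feedback and without external torque, any positive torque gives asymptotically exact takeover of a time-invariant Lipschitz target with known bounds. The optimal orders of the takeover time and of the error against arbitrary commands have also been obtained under the stated assumptions.

The results rely on the hard momentum limit (3). A target that reacts to saturation by firing thrusters or switching modes must be covered through $\mathcal D$ or $\delta_i(0)$. It remains open whether an arbitrarily weak servicer can take over a PD-controlled target from every tumbling state.
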